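\documentclass[smallextended,envcountsect]{svjour3}
\spnewtheorem{Assumption}{Assumption}[section]{\bfseries}{\itshape}
\smartqed
\usepackage{amsmath,amsfonts}
\allowdisplaybreaks[1]

\begin{document}

\title{On Optimal Growth and the Limits of Supermartingale Dynamic Programming under Expected Drawdown Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Optimal Growth under Expected Drawdown Constraints}
\institute{\ }
\maketitle

\begin{abstract}
This paper studies the growth of wealth when an expectation constraint on the relative drawdown is imposed at every date. In the Black--Scholes market, for bounded monotone penalties that vanish fast enough at the running maximum, we find the maximal expected log-wealth up to an additive constant independent of the horizon. In particular, if wealth may lie below the fraction $\lambda$ of its maximum with probability $m\in(0,\lambda]$ at each date, the best growth rate is $(\sqrt{\lambda m}+\sqrt{(1-\lambda)(1-m)})^2$ times the Kelly rate. We also find the rate delivered by the dynamic programming principle of Chow, Yu and Zhou, which uses one auxiliary supermartingale. It is obtained from the true rate by replacing an $L^1$ norm with a weak $L^1$ norm. Consequently, that principle fails over long horizons at every constraint level strictly between zero and the maximal penalty, and we determine the largest possible gap between the two rates. Extensions cover power utility and pathwise growth in continuous semimartingale markets.
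\end{abstract}

\section{Introduction}\label{sec-int}
Constraints in expectation let an investor accept a controlled amount of risk where an almost sure guarantee would be too costly. They also obstruct the dynamic programming principle (DPP), because the permitted risk has to be shared among future scenarios. For a constraint at the terminal time, the DPP is restored by adding a martingale to the state, see \cite{BET,BN}. Finitely many dates are treated in \cite{BP,JKT}, and countably many constraints in \cite{BY}.

Chow, Yu and Zhou \cite{CYZ} consider the intermediate constraints $E[\eta_s]\le m$ for all $s\in[0,T]$. They state a DPP whose only additional state is one supermartingale dominating $\eta$, and they apply it to almost sure drawdown constraints and to quantile constraints at each date. Such a domination is known to characterize constraints imposed at all \emph{stopping} times, see Lemma 2.3 of \cite{DESZ}. The introduction of \cite{DESZ} also stresses the difference from the constraints at deterministic times of \cite{BEH}. It is therefore natural to ask how far the principle of \cite{CYZ} reaches beyond almost sure constraints, and how much it loses where it does not hold. We answer both questions for the problem that joins the two applications just mentioned: to maximize growth under an expectation constraint on the drawdown at each date.

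The almost sure version of this problem is classical. Wealth that must stay above the fraction $\lambda$ of its running maximum can grow at $1-\lambda$ times the Kelly rate and no faster. See Grossman and Zhou \cite{GZ}, Cvitani\'c and Karatzas \cite{CK}, and the general results in \cite{CO,KOP}. Several softer criteria have been studied as well. Constraints on average drawdowns are treated numerically in \cite{CUZ}, and the probability of ever losing a fraction of the initial capital is constrained in \cite{BRB}. The expected time in drawdown is minimized in \cite{ABY,Br}, and \cite{BrT} studies discounted problems of this type for an insurer, also with a reward for growth. Sekine and Wunsch \cite{SW} minimize the time in a benchmark-relative drawdown, including its long-run fraction. To our knowledge, the exact trade-off between the growth rate and the law of the drawdown at each date has not been determined.

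Let $h$ be a bounded non-increasing penalty on the ratio of wealth to its running maximum, subject to the mild Assumption \ref{ass} below. Rates are expressed as fractions of the Kelly rate. We prove the following in the Black--Scholes market.\\
\indent$\mathrm{(i)}$ Optimal growth: at the level $m>0$, the best rate is
\[
\kappa(m)=\inf_{c>0}\,(c+m)\,\big\|(c+h)^{-1}\big\|_{L^1[0,1]}.
\]
One explicit strategy satisfies the constraint at all dates and is optimal, up to a fixed additive constant, for every horizon.\\
\indent$\mathrm{(ii)}$ Growth under the DPP: the strategies that admit an auxiliary supermartingale reach exactly the rate
\[
\hat\kappa(m)=\inf_{c>0}\,(c+m)\,\big\|(c+h)^{-1}\big\|_{L^{1,\infty}[0,1]}.
\]
\indent$\mathrm{(iii)}$ Range of validity: $\hat\kappa(m)<\kappa(m)$ whenever $0<m<\max h$. At each such level, the identity in Theorem 2.1 of \cite{CYZ} fails at every sufficiently late intermediate date, with an error at least proportional to that date. Only the almost sure constraint and the void constraint are left.\\
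\indent$\mathrm{(iv)}$ Size of the gap: we find the largest value of $\kappa$ compatible with a given $\hat\kappa$. It is asymptotic to $\hat\kappa\log(1/\hat\kappa)$ as $\hat\kappa\to0$. For a single quantile constraint, $\kappa/\hat\kappa$ has supremum $2$, while the corresponding ratio for power utility with relative risk aversion above one is unbounded.

For example, a fund whose drawdown may never exceed $10\%$ can keep $10\%$ of the Kelly rate. If this limit may be exceeded with probability $10\%$ at each date, the fund can keep $36\%$, whereas the supermartingale formulation yields $19\%$.

Sect.~\ref{sec-main} sets up the model and states the main results, which are proved in Sect.~\ref{sec-proof}. Sect.~\ref{sec-app} treats quantile constraints, power utility and general continuous markets. Sect.~\ref{sec-conc} concludes.

\section{General Framework}\label{sec-main}
\subsection{\textbf{Notations and Preliminaries}}
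Let $W$ be a Brownian motion with its augmented filtration $(\mathcal F_t)$. We consider a discounted Black--Scholes market with non-zero market price of risk, which we normalize to $1$ by the choice of the time unit. A \emph{strategy} is a progressively measurable process $\pi$ with $\int_0^t\pi_s^2ds<\infty$ a.s.\ for all $t$. Its wealth solves
\[
dX_t=\pi_tX_t\,(dt+dW_t),\qquad X_0=y\in(0,1].
\]
We take $y=1$ unless otherwise stated. The Kelly strategy $\pi\equiv1$ has wealth $Z_t=\exp(t/2+W_t)$, so the Kelly rate is $1/2$.

A star denotes the running maximum of a process. We set $L:=\log(1\vee X^*)$ and $Y:=Xe^{-L}\in(0,1]$, so that $1-Y$ is the relative drawdown. Then
\begin{equation}\label{eq-Y}
dY_t=\pi_tY_t\,(dt+dW_t)-dL_t,\qquad dL\text{ is carried by }\{Y=1\}.
\end{equation}
Integrals written without limits are over $[0,1]$ with respect to Lebesgue measure.

\begin{Assumption}\label{ass}
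The penalty $h:[0,1]\to[0,\infty)$ is non-increasing and right-continuous, $h(0)>0$, and $\int h^{-2}=\infty$, where $1/0=\infty$.
\end{Assumption}

The last condition implies $h(1-)=h(1)=0$. It holds whenever $h(y)=O(\sqrt{1-y})$. Examples are the quantile penalty $\mathbf 1_{[0,\lambda)}$ and the shortfall $(\lambda-y)^+$ with $0<\lambda<1$, and the drawdown $1-y$ itself. Below, $C$ denotes a constant that depends only on $h$ and on the level $m$.

\subsection{\textbf{Problem Formulation and Main Results}}
With $\sup\emptyset=-\infty$, the control problem is
\[
v(T,y,m):=\sup\big\{E[\log X_T]:\ X_0=y,\ E[h(Y_s)]\le m\ \ \forall s\in[0,T]\big\},
\]
and we write $V_T(m):=v(T,1,m)$. The expected log-wealth is well defined in $[-\infty,\infty)$ by Lemma \ref{lem-upper} below.

Following Definition 2.1 of \cite{CYZ}, let $\mathcal M^+_{T,m}(\pi)$ be the set of supermartingales $(M_s)_{s\le T}$ such that $M_0\le m$ and $M_s\ge h(Y_s)$ a.s.\ for each $s$. If this set is non-empty, then $\pi$ satisfies the constraint. For a deterministic $\tau\in[0,T]$, put
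\[
R_{\tau,T}(m):=\sup_{\pi}\ \sup_{M\in\mathcal M^+_{T,m}(\pi)}E\big[L_\tau+v(T-\tau,Y_\tau,M_\tau)\big].
\]
By scaling, the integrand is the value of the problem restarted at time $\tau$ with level $M_\tau$. For $\tau<T$ we only need upper bounds, so the expectation may be read as an outer one. In our model, the first identity in Theorem 2.1 of \cite{CYZ} reads
\begin{equation}\label{eq-DPP}
V_T(m)=R_{\tau,T}(m).
\end{equation}
At $\tau=T$, its right-hand side is
\[
\hat V_T(m):=R_{T,T}(m)=\sup\big\{E[\log X_T]:\ \mathcal M^+_{T,m}(\pi)\ne\emptyset\big\}.
\]

\begin{remark}
The model satisfies the hypotheses of \cite{CYZ}. Take $(W,\log X)$ as the canonical process. Let $\mathcal P(t,\omega)$ consist of the laws obtained by continuing $\omega$ after $t$ with a strategy driven by the later increments of $W$. The reward is continuous, and $\eta_s=h(Y_s)$ is Borel with lower semi-continuous paths. Since $W$ is a coordinate, the completed filtration is Brownian, which gives the zero-one law and martingale representation.

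The remaining hypotheses are the usual properties of a strong formulation, and are checked as in \cite{NN}. Strategies form a Polish space for convergence in probability in $L^2(dt)$, and the law is continuous in $(t,\omega,\pi)$, so the graph of $\mathcal P$ is analytic. Conditioning freezes the past of $W$ in $\pi$. For pasting, the Jankov--von Neumann theorem represents a measurable kernel by a measurable family of strategies, which is then concatenated with $\pi$.
\end{remark}

For $c>0$, define
\[
I(c):=\int_0^1\frac{dy}{c+h(y)},\qquad S(c):=\sup_{0\le y\le1}\frac{1-y}{c+h(y)}.
\]
As $(c+h)^{-1}$ is non-decreasing, these are its $L^1$ norm and its weak $L^1$ quasi-norm. For $m\ge0$, let
\begin{equation}\label{eq-kappa}
\kappa(m):=\inf_{c>0}\,(c+m)I(c),\qquad \hat\kappa(m):=\inf_{c>0}\,(c+m)S(c).
\end{equation}
Our first result solves the constrained problem up to a bounded error.

\begin{theorem}\label{thm-value}
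Let Assumption \ref{ass} hold and let $m>0$. There is a feedback strategy $\pi_t=p(Y_t)$, with $0<p\le1$, such that $E[h(Y_s)]\le m$ for all $s\ge0$ and
\[
\frac{\kappa(m)}2\,T-C\le E[\log X_T]\le V_T(m)\le\frac{\kappa(m)}2\,T+C,\qquad\forall T\ge0.
\]
Its wealth satisfies $\frac2t\log X_t\to\kappa(m)$ a.s. Moreover,
\begin{equation}\label{eq-hell}
\kappa(m)=\max\Big\{\Big(\int\sqrt\rho\Big)^2:\ \rho\ge0,\ \int\rho=1,\ \int h\rho\le m\Big\}.
\end{equation}
\end{theorem}

The maximizer in \eqref{eq-hell} is the stationary density of $Y$ under this strategy. Under the Kelly strategy, the stationary law of $Y$ is uniform. Thus the fraction of the Kelly rate that can be kept is the squared Hellinger affinity between the two laws.

\begin{theorem}\label{thm-gap}
Let Assumption \ref{ass} hold and let $m>0$. Then:\\
$\mathrm{(i)}$ $\lim_{T\to\infty}\frac2T\hat V_T(m)=\hat\kappa(m)$.\\
$\mathrm{(ii)}$ For all $1\le\tau\le T$,
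\[
V_T(m)-R_{\tau,T}(m)\ge\frac{\kappa(m)-\hat\kappa(m)}2\,\tau-C\tau^{3/4}.
\]
$\mathrm{(iii)}$ If $m<h(0)$, then $\hat\kappa(m)<\kappa(m)$. Hence there is $\tau_0=\tau_0(h,m)$ such that \eqref{eq-DPP} fails whenever $\tau_0\le\tau\le T$.
\end{theorem}

\begin{remark}
The range of levels in (iii) cannot be enlarged. If $m=0$ or $m\ge h(0)$, the constant $m$ belongs to $\mathcal M^+_{T,m}(\pi)$ for every feasible $\pi$, and $V_T(m)=\hat V_T(m)$. In particular, the results of \cite{CYZ} on almost sure constraints are not contradicted.

The step of \cite{CYZ} that breaks down is Lemma 2.1, which asserts that $\mathcal M^+_{T,m}(\pi)\ne\emptyset$ for every feasible $\pi$. Its proof passes from a supremum over dates to a supremum over stopping times. The second identity in Theorem 2.1 of \cite{CYZ}, with an infimum over $M$, fails in the range of (iii) as well. Its right-hand side is $+\infty$ if empty sets are admitted, and is at most $R_{\tau,T}(m)$ if they are not.
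\end{remark}

The third result describes the worst case over all penalties. For $x>0$, let
\[
\Psi(x):=\inf_{c>0}\,(c+x)\log(1+1/c).
\]

\begin{theorem}\label{thm-sharp}
Under Assumption \ref{ass}, $\kappa(m)\le\Psi(\hat\kappa(m))$ for all $m>0$. For $h(y)=1-y$ and $0<m\le1$, we have $\hat\kappa(m)=m$ and $\kappa(m)=\Psi(m)$, so the bound is attained at every value of $\hat\kappa$ in $(0,1]$. Finally, $\Psi(x)\sim x\log(1/x)$ as $x\downarrow0$.
\end{theorem}

\section{Optimal Growth under Expectation Constraints}\label{sec-proof}
\subsection{\textbf{A Weighted Num\'eraire Inequality}}
We call a Borel function $\phi:[0,1]\to[a,b]$, where $0<a\le b<\infty$, a \emph{weight} if $\int1/\phi=1$. With a weight we associate
\[
q(y):=\int_0^y\frac{dz}{\phi(z)},\qquad F(y):=-\int_y^1\frac{dz}{q(z)},\qquad\rho_\phi:=\frac{\phi^{-2}}{\int\phi^{-2}}.
\]
Note that $q(1)=1$, $F\le F(1)=0$, and
\begin{equation}\label{eq-rho}
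\int\phi\rho_\phi=\Big(\int\phi^{-2}\Big)^{-1}=\Big(\int\sqrt{\rho_\phi}\Big)^2.
\end{equation}
The upper bounds come from a verification argument with the function $F$. For $\phi\equiv1$, the next lemma is the usual comparison with the Kelly portfolio.

\begin{lemma}\label{lem-id}
Let $\phi$ be a weight, $\pi$ a strategy and $Y_0\in(0,1]$. Set $w:=\pi Y/q(Y)-\phi(Y)$ and
\[
A_t:=\int_0^t\phi(Y_s)\Big(\frac{ds}2+dW_s\Big),\qquad K_t:=\int_0^tw_s\,dW_s-\int_0^t\frac{w_s^2}{2\phi(Y_s)}\,ds.
\]
Then
\begin{equation}\label{eq-id}
L_t+F(Y_t)=F(Y_0)+A_t+K_t.
\end{equation}
Moreover, $L_t\le A_t^*+K_t^*$ and $E[K^*_\infty]\le b$.
\end{lemma}
{\it Proof}
The derivative $F'=1/q$ is locally Lipschitz on $(0,1]$, with $F'(1)=1$ and $F''=-1/(\phi q^2)$ a.e. Put $z:=\pi Y/q(Y)$. The It\^o--Tanaka and occupation times formulas, applied to \eqref{eq-Y}, give
\[
d\big(L+F(Y)\big)=z\,dW+\Big(z-\frac{z^2}{2\phi(Y)}\Big)dt.
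\]
Since $z-z^2/(2\phi)=\phi/2-w^2/(2\phi)$, this is \eqref{eq-id}.

If $L_t>0$, there is $s\le t$ with $Y_s=1$ and $L_s=L_t$, and \eqref{eq-id} gives $L_t\le A_s+K_s$. If $L_t=0$, the inequality $L_t\le A^*_t+K_t^*$ is trivial. Finally, because $\phi\le b$, the process $e^{K/b}$ is dominated by the stochastic exponential of $\int_0^\cdot(w/b)\,dW$. Hence $P(K^*_\infty>x)\le e^{-x/b}$ for $x\ge0$.
\qed

\begin{lemma}\label{lem-upper}
In the setting of Lemma \ref{lem-id}, for all $T\ge0$,
\[
E[\log X_T]\le E[L_T]\le\frac12\int_0^TE[\phi(Y_s)]\,ds+b+2b\log\frac{4b}a.
\]
\end{lemma}
{\it Proof}
By Lemma \ref{lem-id}, it suffices to show that $D:=A^*-A$ satisfies $E[D_T]\le2b\log(4b/a)$. Let $\beta:=1/(2b)$ and $f(x):=e^{\beta x}-\beta x$. Then $f'(0)=0$ and $\frac12e^{\beta x}\le f(x)\le e^{\beta x}$ for $x\ge0$. As $dA^*$ is carried by $\{D=0\}$, the process $f(D)$ is an It\^o process with drift
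\[
\frac{\beta\phi(Y)}2\Big(1-\big(1-\beta\phi(Y)\big)e^{\beta D}\Big)\le\frac14-\frac a{8b}f(D).
\]
Thus $e^{at/(8b)}(f(D_t)-2b/a)$ is a local supermartingale, bounded below on $[0,T]$, with a negative initial value. It follows that $E[f(D_T)]\le2b/a$, so $E[e^{\beta D_T}]\le4b/a$. Jensen's inequality concludes the proof.
\qed

\subsection{\textbf{The Feedback Strategy}}
Let $\phi$ now be a non-increasing weight. The term $K$ vanishes if $\pi=p(Y)$, where
\begin{equation}\label{eq-p}
p(y):=\frac{\sigma(y)}y,\qquad\sigma(y):=\phi(y)q(y).
\end{equation}
From $y/b\le q(y)\le y/\phi(y)$ we get $a/b\le p\le1$. Since $q$ is convex, we also have $q(y)\le y$, and hence $b\log y\le F(y)\le\log y$. We must solve
\begin{equation}\label{eq-refl}
dY=\sigma(Y)(dt+dW)-dL,\qquad 0<Y\le1,
\end{equation}
where $L$ is continuous and non-decreasing, $L_0=0$, and $dL$ is carried by $\{Y=1\}$. For $Y_0=1$, the substitution $X=Ye^L$ shows that this is equivalent to
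\begin{equation}\label{eq-wealth}
dX=p(X/X^*)\,X\,(dt+dW),\qquad X_0=1.
\end{equation}
The coefficient may be discontinuous, so we use the local time method of Le Gall \cite{LG}, see also Chapter IX.3 of \cite{RY}.

\begin{lemma}\label{lem-sde}
Let $\phi$ be a non-increasing weight.\\
$\mathrm{(i)}$ If $Y$ and $Y'$ solve \eqref{eq-refl} on the same filtered space with the same $W$, then $(Y-Y')^+$ stays at zero once it is zero.\\
$\mathrm{(ii)}$ Equation \eqref{eq-refl} has a stationary weak solution with marginal density $\rho_\phi$.\\
$\mathrm{(iii)}$ Equation \eqref{eq-wealth} has a unique strong solution. For this solution and every bounded Borel $f$, we have $\frac1t\int_0^tf(Y_s)ds\to\int f\rho_\phi$ a.s.
\end{lemma}
{\it Proof}
(i) Fix $t_0$, and work on $[0,t_0]$ under the equivalent measure $Q$ for which $B_t=t+W_t$ is a Brownian motion. As $0\le\sigma\le1$, both $E^Q[L_{t_0}]$ and $E^Q[L'_{t_0}]$ are at most $1$. By Tanaka's formula, the local times of $Y^r:=rY+(1-r)Y'$, for $r\in[0,1]$, have expectation at most $4$ at every level.

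The function $\sigma$ is a product of bounded monotone functions. Let $g(y)$ be its total variation on $[0,y]$, extended by constants outside $[0,1]$. Then $(\sigma(y)-\sigma(y'))^2\le|g(y)-g(y')|$. Mollifications $g_n$ of $g$ converge to $g$ outside a countable set, in which $Y$ and $Y'$ spend no time by the occupation times formula.

Let $\Delta:=Y-Y'$ and $\vartheta:=t_0\wedge\inf\{t:Y_t\wedge Y'_t\le\epsilon\}$. Before $\vartheta$, we have $d\langle Y^r\rangle\ge(a\epsilon/b)^2dt$. Fatou's lemma and the occupation times formula yield
\begin{align*}
E^Q\int_0^\vartheta\mathbf 1_{\{\Delta>0\}}\frac{d\langle\Delta\rangle}\Delta
&\le\liminf_n\int_0^1E^Q\int_0^\vartheta g_n'(Y^r_s)\,ds\,dr\\
&\le4\Big(\frac b{a\epsilon}\Big)^2g(1)<\infty.
\end{align*}
Local times are right-continuous in the level, so the local time of $\Delta$ at zero vanishes up to $\vartheta$. Letting $\epsilon\downarrow0$, it vanishes up to $t_0$. Since $dL'$ is carried by $\{Y'=1\}\subseteq\{\Delta\le0\}$, we obtain
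\[
d\Delta^+=\mathbf 1_{\{\Delta>0\}}\big((\sigma(Y)-\sigma(Y'))\,dB-dL\big).
\]
Hence $\Delta^+$ is a non-negative $Q$-supermartingale, which proves (i).

(ii) and (iii). Put $\tilde p(x):=p(e^{-|x|})$ and consider, on $\mathbb R$, the equation
\[
d\xi=-\mathrm{sgn}(\xi)\Big(\tilde p(\xi)-\frac{\tilde p(\xi)^2}2\Big)dt+\tilde p(\xi)\,d\tilde B.
\]
Its coefficients are bounded and Borel, and $\tilde p\ge a/b$. It therefore has a weak solution for every initial law, and defines a regular diffusion, see Chapter 23 of \cite{Kal}. By Tanaka's formula, $Y:=e^{-|\xi|}$ solves \eqref{eq-refl}, where $dW=-\mathrm{sgn}(\xi)d\tilde B$ and $L$ is the local time of $\xi$ at zero.

Writing $y=e^{-|x|}$, the scale density of $\xi$ is
\[
\exp\int_0^{|x|}\Big(\frac2{\tilde p(u)}-1\Big)du=\frac y{q(y)^2}\ge1,
\]
and its speed density is $2y/\phi(y)^2$. Thus $\xi$ is positive recurrent, and its invariant law is mapped to $\rho_\phi(y)dy$. This gives (ii). The ergodic theorem for regular diffusions gives the limit in (iii). Finally, (i) implies pathwise uniqueness for \eqref{eq-wealth}, so the solution is strong by the Yamada--Watanabe theorem, see Theorem IX.1.7 of \cite{RY}.
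\qed

The constraint must hold at each date, and not only in the stationary regime. This follows from the fact that wealth starts at its maximum.

\begin{lemma}\label{lem-lower}
Let $\phi$ be a non-increasing weight and let $X$ solve \eqref{eq-wealth}. Then:\\
$\mathrm{(i)}$ $E[f(Y_s)]\le\int f\rho_\phi$ for all $s\ge0$ and all bounded non-increasing $f$.\\
$\mathrm{(ii)}$ $E[\log X_T]\ge\frac T2\int\phi\rho_\phi+\int\rho_\phi(y)\log y\,dy$ for all $T\ge0$.\\
$\mathrm{(iii)}$ $\frac2t\log X_t\to\int\phi\rho_\phi$ a.s.
\end{lemma}
{\it Proof}
Let $(Y',L',W)$ be the stationary solution of \eqref{eq-refl}, and construct $X$ from the same $W$. As $Y_0=1\ge Y_0'$, Lemma \ref{lem-sde}(i) gives $Y\ge Y'$, and (i) follows.

The process $L'$ vanishes until $Y'$ first reaches $1$. From that time on, $Y=Y'$ by Lemma \ref{lem-sde}(i), so $L$ and $L'$ have the same increments. Therefore $L\ge L'$, and
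\[
\log X_T=L_T+\log Y_T\ge L'_T+\log Y'_T.
\]
Identity \eqref{eq-id} holds for $(Y',L')$ with $K=0$. Since $F(Y')$ is integrable and stationary, $E[L_T']=\frac T2\int\phi\rho_\phi$. This proves (ii).

For (iii), Lemma \ref{lem-id} and $F(y)\le\log y$ give $A_t\le\log X_t\le A_t^*$. By Lemma \ref{lem-sde}(iii) and the strong law for martingales, $2A_t/t\to\int\phi\rho_\phi>0$ a.s. The same limit then holds for $2A_t^*/t$.
\qed

It remains to choose the weight. Set $\bar m:=\int h$.

\begin{lemma}\label{lem-weight}
Let Assumption \ref{ass} hold and let $m>0$. Then \eqref{eq-hell} holds, and there is a weight $\phi=\beta_0+\beta_1h$, with $\beta_0>0$ and $\beta_1\ge0$, such that
\[
\int h\rho_\phi=m\wedge\bar m,\qquad\int\phi\rho_\phi=\beta_0+\beta_1m=\kappa(m).
\]
If $m\ge\bar m$, then $\kappa(m)=1$. If $m<\bar m$, the infimum defining $\kappa(m)$ is attained.
\end{lemma}
{\it Proof}
If $\rho$ is a density with $\int h\rho\le m$, the Cauchy--Schwarz inequality gives
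\begin{equation}\label{eq-CS}
\Big(\int\sqrt\rho\Big)^2\le\inf_{c>0}\,I(c)\int(c+h)\rho\le\kappa(m).
\end{equation}
Suppose that $m\ge\bar m$, and take $\phi\equiv1$. Then \eqref{eq-CS} gives $\kappa(m)\ge1$, while $c\to\infty$ in \eqref{eq-kappa} gives $\kappa(m)\le1$.

Suppose that $m<\bar m$. Consider the weights $\phi_c:=I(c)(c+h)$ and the continuous function $\mu(c):=\int h\rho_{\phi_c}$. Clearly $\mu(c)\to\bar m$ as $c\to\infty$. For every $\delta>0$,
\[
\mu(c)\le\delta+\frac{h(0)\,\delta^{-2}}{\int(c+h)^{-2}},
\]
so $\mu(c)\to0$ as $c\downarrow0$ by Assumption \ref{ass}. Choose $c$ with $\mu(c)=m$ and let $\phi=\phi_c$. By \eqref{eq-rho},
\[
\Big(\int\sqrt{\rho_\phi}\Big)^2=\int\phi\rho_\phi=(c+m)I(c)\ge\kappa(m),
\]
and \eqref{eq-CS} forces equality.
\qed

\medskip
\noindent{\it Proof of Theorem \ref{thm-value}}:
Take $\phi$ from Lemma \ref{lem-weight}. Lemma \ref{lem-upper} shows that
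\begin{equation}\label{eq-tangent}
v(T,y,m')\le(\beta_0+\beta_1m')\frac T2+C,\qquad\forall\,T\ge0,\ y\in(0,1],\ m'\ge0.
\end{equation}
The choice $y=1$ and $m'=m$ gives the upper bound. By Lemma \ref{lem-lower}, the strategy \eqref{eq-p} satisfies the constraint at every date, the lower bound and the almost sure limit. Formula \eqref{eq-hell} is part of Lemma \ref{lem-weight}.
\qed

\subsection{\textbf{Strategies with an Auxiliary Supermartingale}}
A supermartingale that dominates the drawdown acts as a moving drawdown limit. The next lemma shows that moving the limit cannot raise the growth rate above the Grossman--Zhou rate for its initial value.

\begin{lemma}\label{lem-floor}
Let $\pi$ be a strategy, $X_0=1$ and $\tau\ge1$. Let $N$ be a supermartingale on $[0,\tau]$ with $N_0\le x$ and $N_s\ge1-Y_s$ a.s.\ for each $s$. Then
\[
E[L_\tau]\le\frac x2\,\tau+3\tau^{3/4}.
\]
\end{lemma}
{\it Proof}
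We first regularize $N$. Replace it by $N\wedge1$, extended as a constant after $\tau$, and pass to right limits along the rationals. This gives a bounded c\`adl\`ag supermartingale that dominates the continuous process $1-Y$ on $[0,\tau]$. Take the martingale part of its Doob--Meyer decomposition, which is continuous in a Brownian filtration, and stop it when it reaches $1$. We may thus assume that
\[
dN=\zeta\,dW,\qquad N_0\le x,\qquad1-Y\le N\le1.
\]
In particular, $E\int_0^\tau\zeta_s^2ds=\mathrm{Var}(N_\tau)\le1/4$.

Fix $\epsilon\in(0,1]$ and define
\[
n:=N+\epsilon,\qquad u:=n-(1-Y)\in[\epsilon,n],\qquad G:=n\log(u/n).
\]
Then $G_0=0$ and $G\ge-2\log(2/\epsilon)$. By \eqref{eq-Y}, $du=\pi Y\,dt+(\pi Y+\zeta)\,dW-dL$. On $\{Y=1\}$ we have $\partial_uG=n/u=1$, so the terms in $dL$ cancel in $L+G$. Put $z:=\frac nu(\pi Y+\zeta)-\zeta$. By It\^o's formula, the drift of $L+G$ is
\[
\frac nu\,\pi Y-\frac{z^2}{2n}=z-\frac{z^2}{2n}-\frac{1-Y}u\,\zeta\le\frac n2+\frac{|\zeta|}\epsilon.
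\]
Localization, monotone convergence and the Cauchy--Schwarz inequality give
\[
E[L_\tau]\le\frac{(x+\epsilon)\tau}2+\frac{\sqrt\tau}{2\epsilon}+2\log\frac2\epsilon.
\]
The choice $\epsilon=\tau^{-1/4}$ proves the claim.
\qed

\medskip
\noindent{\it Proof of Theorem \ref{thm-gap}}:
\textit{Step 1: Upper bounds.} Let $M\in\mathcal M^+_{T,m}(\pi)$ and $c>0$. By the definition of $S$,
\begin{equation}\label{eq-S}
1-y\le S(c)\big(c+h(y)\big),\qquad y\in[0,1].
\end{equation}
Hence Lemma \ref{lem-floor} applies to $N=S(c)(c+M)$. Taking the infimum over $c$, we get
\[
E[L_\tau]\le\frac{\hat\kappa(m)}2\,\tau+3\tau^{3/4},\qquad1\le\tau\le T.
\]
For $\tau=T$, this yields $\limsup\frac2T\hat V_T(m)\le\hat\kappa(m)$. Next, apply \eqref{eq-tangent} with $m'=M_\tau$ and use $E[M_\tau]\le m$. We obtain
\[
R_{\tau,T}(m)\le\frac{\hat\kappa(m)}2\,\tau+3\tau^{3/4}+\frac{\kappa(m)}2\,(T-\tau)+C.
\]
Together with the lower bound in Theorem \ref{thm-value}, this proves (ii).

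\noindent\textit{Step 2: The lower bound in $\mathrm{(i)}$.} For $u\ge0$, let
\[
\psi(u):=\sup\big\{E[1-\Lambda]:\ E[h(\Lambda)]\le u\big\},
\]
where $\Lambda$ runs over the random variables with finitely many values in $[0,1]$. Take such a $\Lambda$ with $E[h(\Lambda)]\le m$, and realize it as a function of $W_1$. Do not invest on $[0,1]$, and then follow the strategy of \cite{GZ,CK} with floor $\Lambda$. Explicitly, with $U_t:=Z_{t\vee1}/Z_1$,
\begin{equation}\label{eq-GZ}
X=(U^*)^{1-\Lambda}\Big(\Lambda+(1-\Lambda)\frac U{U^*}\Big),\qquad dX=(1-\Lambda)(U^*)^{-\Lambda}\,dU.
\end{equation}
Here $Y=1$ on $[0,1]$ and $Y\ge\Lambda$ afterwards, so $M_s:=E[h(\Lambda)|\mathcal F_s]$ belongs to $\mathcal M^+_{T,m}(\pi)$. The concavity of the logarithm gives $\log X\ge(1-\Lambda)\log U$. As $\Lambda$ is independent of $U$, we get $E[\log X_T]\ge E[1-\Lambda](T-1)/2$. Therefore $\liminf\frac2T\hat V_T(m)\ge\psi(m)$.

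The function $\psi$ is concave, non-decreasing and non-negative on $[0,\infty)$. It thus has a supporting line $e_0+e_1u$ at $m>0$, with $e_0,e_1\ge0$. In particular, $1-y\le\psi(h(y))\le e_0+e_1h(y)$. For $\epsilon>0$ and $c=(e_0+\epsilon)/(e_1+\epsilon)$, it follows that $S(c)\le e_1+\epsilon$, and so $\hat\kappa(m)\le\psi(m)+\epsilon(1+m)$. In view of Step 1, this proves (i) and also shows that
\begin{equation}\label{eq-psi}
\hat\kappa(m)=\psi(m).
\end{equation}

\noindent\textit{Step 3: Strict inequality.} Suppose first that $m<\bar m$. By Lemma \ref{lem-weight}, $\kappa(m)=(c+m)I(c)$ for some $c>0$. The function $f:=1/(c+h)$ is positive, non-decreasing and upper semi-continuous. Hence $S(c)=(1-y_0)f(y_0)$ for some $y_0$, and
\[
I(c)-S(c)=\int_0^{y_0}f(y)\,dy+\int_{y_0}^1\big(f(y)-f(y_0)\big)\,dy.
\]
This can vanish only if $y_0=0$ and $h=h(0)$ a.e., which contradicts $h(1-)=0<h(0)$. Thus $\hat\kappa(m)\le(c+m)S(c)<\kappa(m)$.

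Suppose now that $\bar m\le m<h(0)$, so that $\kappa(m)=1$. By right-continuity, $h(\delta)>m$ for some $\delta>0$. If $E[h(\Lambda)]\le m$, then $P(\Lambda\le\delta)\le m/h(\delta)$. By \eqref{eq-psi}, $\hat\kappa(m)\le1-\delta(1-m/h(\delta))<1$.
\qed

\medskip
\noindent{\it Proof of Theorem \ref{thm-sharp}}:
Let $\rho$ attain the maximum in \eqref{eq-hell}. Integrating \eqref{eq-S} and minimizing over $c$ gives $\int(1-y)\rho(y)dy\le\hat\kappa(m)$. By the Cauchy--Schwarz inequality, for every $c>0$,
\[
\kappa(m)\le\int(c+1-y)\rho(y)\,dy\int\frac{dy}{c+1-y}\le\big(c+\hat\kappa(m)\big)\log\Big(1+\frac1c\Big).
\]
For $h(y)=1-y$, we have $I(c)=\log(1+1/c)$ and $S(c)=1/(1+c)$, which gives the stated values.

It remains to estimate $\Psi$. The function $\log(1+1/c)$ decreases in $c$, while $c\log(1+1/c)$ increases. Treating $c\le x$ and $c\ge x$ separately, we get $\Psi(x)\ge x\log(1+1/x)$. The choice $c=x/\log(1/x)$ gives the matching upper bound as $x\downarrow0$.
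\qed

\section{Applications in Quantitative Finance}\label{sec-app}
We now make the results explicit for quantile constraints. We then change first the criterion and next the market.

\subsection{\textbf{Quantile Constraints on the Drawdown}}
\textbf{Case 1}: One Threshold.\\
Let $0<\lambda<1$ and $h=\mathbf 1_{[0,\lambda)}$. The constraint is $P(X_s<\lambda X_s^*)\le m$ at each date $s$.

\begin{proposition}\label{prop-quantile}
For $0<m\le\lambda$,
\[
\kappa(m)=\Big(\sqrt{\lambda m}+\sqrt{(1-\lambda)(1-m)}\Big)^2,
\]
and the strategy of Theorem \ref{thm-value} is
\[
p(y)=\begin{cases}1,&y<\lambda,\\[2pt] 1-\lambda'/y,&y\ge\lambda,\end{cases}
\qquad\lambda':=\lambda-\sqrt{\frac{\lambda(1-\lambda)m}{1-m}}.
\]
For $m\ge\lambda$, $\kappa(m)=1$. For $0<m\le1$, $\hat\kappa(m)=1-\lambda+\lambda m$. The supremum of $\kappa(m)/\hat\kappa(m)$ over $\lambda,m\in(0,1)$ equals $2$.
\end{proposition}
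{\it Proof}
Here $\bar m=\lambda$. For $m\le\lambda$, the density in Lemma \ref{lem-weight} equals $m/\lambda$ on $[0,\lambda)$ and $(1-m)/(1-\lambda)$ on $[\lambda,1]$. The formulas for $\kappa$ and $p$ follow from \eqref{eq-rho} and \eqref{eq-p}, since $\phi$ is proportional to $\rho_\phi^{-1/2}$. The supremum $\psi(m)$ in \eqref{eq-psi} is attained by the law with mass $m$ at $0$ and mass $1-m$ at $\lambda$, which gives $\hat\kappa$.

If $m\le\lambda$, then $\kappa(m)\le2\lambda m+2(1-\lambda)(1-m)\le2\hat\kappa(m)$. If $m\ge\lambda$, then $\hat\kappa(m)\ge1-\lambda+\lambda^2\ge3/4$. For $m=1-\lambda\le1/2$, the ratio is $4\lambda/(1+\lambda)$, which tends to $2$ as $\lambda\uparrow1$.
\qed

\begin{remark}
Above the threshold, the investor follows the Grossman--Zhou rule with the lower floor $\lambda'$. Below it, the position jumps up to the full Kelly position. A jump in the same direction appears in the occupation time problem of \cite{ABY}. As $m\downarrow0$, the tolerance $m$ adds $2\sqrt{\lambda(1-\lambda)m}+O(m)$ to the rate $1-\lambda$. The auxiliary supermartingale recovers only $\lambda m$, a vanishing share of this gain.
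\end{remark}

\noindent\textbf{Case 2}: Several Thresholds.\\
Let $0=\lambda_0<\dots<\lambda_{k+1}=1$ and $0=m_0<\dots<m_{k+1}=1$. Suppose that the slopes $r_i:=(m_{i+1}-m_i)/(\lambda_{i+1}-\lambda_i)$ are non-decreasing. Under the constraints $P(Y_s<\lambda_i)\le m_i$, for $1\le i\le k$ and $s\le T$, the maximal expected log-wealth is
\[
\frac T2\Big(\sum_{i=0}^k\sqrt{(\lambda_{i+1}-\lambda_i)(m_{i+1}-m_i)}\Big)^2+O(1).
\]
Indeed, let $\rho=r_i$ on $[\lambda_i,\lambda_{i+1})$ and $\rho(1)=r_k$. The weight $\phi:=\rho^{-1/2}\int\sqrt\rho$ satisfies $\rho_\phi=\rho$. It is a constant plus a non-negative combination of the functions $\mathbf 1_{[0,\lambda_i)}$, $1\le i\le k$. Hence $E[\phi(Y_s)]\le\int\phi\rho$ for every feasible strategy, and Lemmas \ref{lem-upper} and \ref{lem-lower} give matching bounds.

\subsection{\textbf{Power Utility}}
Fix a relative risk aversion $\gamma>1$. Define $V_T^\gamma(m)$ and $\hat V_T^\gamma(m)$ like $V_T(m)$ and $\hat V_T(m)$, with $E[\log X_T]$ replaced by the logarithm of the certainty equivalent,
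\[
J_T(X):=\frac1{1-\gamma}\log E\big[X_T^{1-\gamma}\big].
\]
Without constraints, the maximum of $J_T$ is $T/(2\gamma)$ and is attained by $\pi\equiv1/\gamma$, see \cite{Mer}.

\begin{theorem}\label{thm-power}
Let $\gamma>1$.\\
$\mathrm{(i)}$ Under Assumption \ref{ass}, for every $m>0$,
\[
\lim_{T\to\infty}\frac2TV_T^\gamma(m)=\min\{\kappa(m),1/\gamma\}.
\]
$\mathrm{(ii)}$ If $h=\mathbf 1_{[0,\lambda)}$ and $\lambda,m\in(0,1)$, then
\[
\lim_{T\to\infty}\frac2T\hat V_T^\gamma(m)=\min\{1-\lambda,1/\gamma\}.
\]
For this penalty and fixed $m$ and $\gamma$, the ratio of the first limit to the second tends to infinity as $\lambda\uparrow1$.
\end{theorem}
{\it Proof}
\textit{Step 1: Lower bounds.} Let $r\le1/\gamma$, and let $X$ be a wealth process with $\liminf\frac2t\log X_t>r$ a.s. For $k>0$, put
\[
\vartheta_k:=\inf\{t:\ \log X_t\le rt/2-k\}.
\]
Then $P(\vartheta_k<\infty)\to0$ as $k\to\infty$. Let $\tilde X$ agree with $X$ up to $\vartheta_k$ and use $\pi=1/\gamma$ afterwards. On $\{\vartheta_k>T\}$, we have $\log\tilde X_T\ge rT/2-k$. On $\{\vartheta_k\le T\}$,
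\[
E\big[\tilde X_T^{1-\gamma}\big|\mathcal F_{\vartheta_k}\big]=\exp\Big((1-\gamma)\Big(\frac{r\vartheta_k}2-k+\frac{T-\vartheta_k}{2\gamma}\Big)\Big)\le e^{(1-\gamma)(rT/2-k)}.
\]
Hence $J_T(\tilde X)\ge rT/2-k$ for all $T$.

For (i), let $r<\min\{\kappa(m),1/\gamma\}$. The function $\kappa$ is concave, hence continuous on $(0,\infty)$, so $\kappa(m')>r$ for some $m'\in(0,m)$. Take $X$ from Theorem \ref{thm-value} at the level $m'$. At each date, the expected penalty of $\tilde X$ is at most $m'+h(0)P(\vartheta_k<\infty)$, which is below $m$ for large $k$.

For (ii), let $r<\min\{1-\lambda,1/\gamma\}$ and take $X$ from \eqref{eq-GZ} with $\Lambda\equiv\lambda$. For large $k$, the martingale $P(\vartheta_k<\infty|\mathcal F_s)$ starts below $m$ and dominates the penalty of $\tilde X$.

\noindent\textit{Step 2: Upper bounds.} We always have $J_T(X)\le T/(2\gamma)$. By Jensen's inequality, $J_T(X)\le E[\log X_T]$, so Theorem \ref{thm-value} completes the proof of (i).

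For (ii), let $M\in\mathcal M^+_{T,m}(\pi)$. If $Y$ falls below $\lambda$ on $[0,T]$, then $M_s\ge1$ at some rational $s$. By the maximal inequality, the event $\{Y\ge\lambda\text{ on }[0,T]\}$ has probability at least $1-m$. Apply Lemma \ref{lem-id} with $\phi=I(c)(c+h)$. On this event, $\phi(Y)=cI(c)\le1$ throughout $[0,T]$, so
\[
\log X_T\le cI(c)\frac T2+W_T^*+K_\infty^*.
\]
Moreover, $E[W_T^*+K^*_\infty]\le\sqrt T+b$. By Markov's inequality, with probability at least $(1-m)/2$,
\[
\log X_T\le\ell_T:=cI(c)\frac T2+\frac{2(\sqrt T+b)}{1-m}.
\]
It follows that $J_T(X)\le\ell_T+\frac1{\gamma-1}\log\frac2{1-m}$, uniformly in $\pi$. Let $T\to\infty$, and note that $cI(c)\to1-\lambda$ as $c\downarrow0$. This proves the limit in (ii). The last claim follows from $\kappa(m)\ge\hat\kappa(m)\ge m$, see Proposition \ref{prop-quantile}.
\qed

\subsection{\textbf{General Continuous Markets}}
The function $\kappa$ is not tied to the Black--Scholes model. Consider a market of finitely many assets whose discounted prices are continuous semimartingales. Wealth processes are self-financing and strictly positive, and start at $1$. As in \cite{KOP}, we assume that there is a wealth process $Z$ such that $X/Z$ is a local martingale for every wealth process $X$, and that $Z_t\to\infty$ a.s. We measure time by $\Gamma:=\langle\log Z\rangle$ and write
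\[
m_t(X):=\frac1{\Gamma_t}\int_0^th(X_s/X_s^*)\,d\Gamma_s.
\]

\begin{theorem}\label{thm-general}
In this market, under Assumption \ref{ass}, every wealth process $X$ satisfies
\[
\limsup_{t\to\infty}\frac{\log X_t}{\log Z_t}\le\kappa\Big(\limsup_{t\to\infty}m_t(X)\Big)\quad\text{a.s.}
\]
For every $m\in(0,\bar m]$, there is a wealth process $X$ such that $m_t(X)\to m$ and $\log X_t/\log Z_t\to\kappa(m)$ a.s.
\end{theorem}
{\it Proof}
Let $N^X$ be the local martingale part of $\int_0^\cdot dX/X$. Since $1/Z$ and $X/Z$ are local martingales, $dX/X=dN^X+d\langle N^X,N^Z\rangle$. In particular, $\log Z=N^Z+\Gamma/2$. As $Z_t\to\infty$, we have $\Gamma_\infty=\infty$ and $\log Z_t\sim\Gamma_t/2$.

The computation of Lemma \ref{lem-id} now gives $L+F(Y)=A+K$, where
\begin{gather*}
dA=\phi(Y)\,d\log Z,\qquad dK=dH-\frac{d\langle H\rangle}{2\phi(Y)},\\
dH=\frac Y{q(Y)}\,dN^X-\phi(Y)\,dN^Z.
\end{gather*}
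As before, $\log X_t\le A_t^*+K_\infty^*$ and $K^*_\infty<\infty$ a.s. For $\phi=I(c)(c+h)$, the strong law for local martingales gives
\[
A_t=I(c)\big(c+m_t(X)\big)\frac{\Gamma_t}2+o(\Gamma_t).
\]
Hence $\limsup2A_t^*/\Gamma_t\le I(c)(c+\limsup m_t(X))$. Taking the infimum over rational $c$ proves the inequality.

For the second claim, write $N^Z=B_\Gamma$ with a Brownian motion $B$. Let $\tilde X$ be the strong solution of \eqref{eq-wealth} driven by $B$, for the weight of Lemma \ref{lem-weight}, and set $X_t:=\tilde X_{\Gamma_t}$. Since $\tilde X$ is a non-anticipating functional of $B$, the process $X$ is adapted. By time change, $dX=p(X/X^*)\,X\,dZ/Z$, so $X$ is a wealth process. Lemmas \ref{lem-sde}(iii) and \ref{lem-lower}(iii) give the two limits.
\qed

\begin{remark}
For $h=\mathbf 1_{[0,\lambda)}$ and $m_t(X)\equiv0$, the bound is $\kappa(0)=1-\lambda$, which is the rate found in \cite{KOP}. Inverting the formula of Proposition \ref{prop-quantile} gives a sharp lower bound at all higher rates. Suppose that $\log X_t/\log Z_t\to x\in[1-\lambda,1]$. Then the fraction of $\Gamma$-time that $X$ spends below $\lambda X^*$ has upper limit at least
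\[
\Big(\sqrt{\lambda x}-\sqrt{(1-\lambda)(1-x)}\Big)^2.
\]
\end{remark}

\section{Conclusions}\label{sec-conc}
For the penalties of Assumption \ref{ass} in the Black--Scholes market, we determined the optimal growth rate under intermediate expectation constraints on the drawdown, as well as the rate reached with one auxiliary supermartingale. The two rates agree only when the constraint is almost sure or void. In this class of problems, the DPP of \cite{CYZ} therefore does not extend beyond these two cases over long horizons, and Theorem \ref{thm-sharp} gives its exact worst-case loss in growth. We have not found the exact optimizer for a finite horizon. Our arguments also use the continuity of prices, and the corresponding trade-off in markets with jumps remains open.

\begin{thebibliography}{99}

\bibitem{BET} Bouchard, B., Elie, R., Touzi, N.: Stochastic target problems with controlled loss. SIAM J. Control Optim. 48, 3123--3150 (2009)

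\bibitem{BN} Bouchard, B., Nutz, M.: Weak dynamic programming for generalized state constraints. SIAM J. Control Optim. 50, 3344--3373 (2012)

\bibitem{BP} Bouveret, G., Picarelli, A.: A level-set approach for stochastic optimal control problems under controlled-loss constraints. J. Optim. Theory Appl. 186, 779--805 (2020)

\bibitem{JKT} Jiao, Y., Klopfenstein, O., Tankov, P.: Hedging under multiple risk constraints. Finance Stoch. 21, 361--396 (2017)

\bibitem{BY} Bayraktar, E., Yao, S.: Stochastic control/stopping problem with expectation constraints. arXiv:2305.18664 (2023)

\bibitem{CYZ} Chow, Y.-L., Yu, X., Zhou, C.: On dynamic programming principle for stochastic control under expectation constraints. J. Optim. Theory Appl. 185, 803--818 (2020). arXiv:1802.03954

\bibitem{DESZ} Dumitrescu, R., Elie, R., Sabbagh, W., Zhou, C.: BSDEs with weak reflections and partial hedging of American options. arXiv:1708.05957 (2017)

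\bibitem{BEH} Briand, P., Elie, R., Hu, Y.: BSDEs with mean reflection. Ann. Appl. Probab. 28, 482--510 (2018)

\bibitem{GZ} Grossman, S.J., Zhou, Z.: Optimal investment strategies for controlling drawdowns. Math. Finance 3, 241--276 (1993)

\bibitem{CK} Cvitani\'c, J., Karatzas, I.: On portfolio optimization under ``drawdown'' constraints. In: Mathematical Finance, IMA Vol. Math. Appl. 65. Springer, New York (1995)

\bibitem{CO} Cherny, V., Ob{\l}\'oj, J.: Portfolio optimisation under non-linear drawdown constraints in a semimartingale financial model. Finance Stoch. 17, 771--800 (2013)

\bibitem{KOP} Kardaras, C., Ob{\l}\'oj, J., Platen, E.: The num\'eraire property and long-term growth optimality for drawdown-constrained investments. Math. Finance 27, 68--95 (2017)

\bibitem{CUZ} Chekhlov, A., Uryasev, S., Zabarankin, M.: Drawdown measure in portfolio optimization. Int. J. Theor. Appl. Finance 8, 13--58 (2005)

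\bibitem{BRB} Busseti, E., Ryu, E.K., Boyd, S.: Risk-constrained Kelly gambling. arXiv:1603.06183 (2016)

\bibitem{ABY} Angoshtari, B., Bayraktar, E., Young, V.R.: Minimizing the expected lifetime spent in drawdown under proportional consumption. arXiv:1508.01914 (2015)

\bibitem{Br} Brinker, L.V.: Minimal expected time in drawdown through investment for an insurance diffusion model. Risks 9, 17 (2021)

\bibitem{BrT} Brinker, L.V.: Stochastic optimisation of drawdowns via dynamic reinsurance controls. Dissertation, Universit\"at zu K\"oln (2021)

\bibitem{SW} Sekine, J., Wunsch, M.: Minimizing the time spent in critical benchmark-relative drawdown. arXiv:2607.11335 (2026)

\bibitem{NN} Neufeld, A., Nutz, M.: Superreplication under volatility uncertainty for measurable claims. Electron. J. Probab. 18, no. 48 (2013)

\bibitem{LG} Le Gall, J.-F.: Applications du temps local aux \'equations diff\'erentielles stochastiques unidimensionnelles. In: S\'eminaire de Probabilit\'es XVII, Lecture Notes in Math. 986, pp. 15--31. Springer, Berlin (1983)

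\bibitem{RY} Revuz, D., Yor, M.: Continuous Martingales and Brownian Motion, 3rd edn. Springer, Berlin (1999)

\bibitem{Kal} Kallenberg, O.: Foundations of Modern Probability, 2nd edn. Springer, New York (2002)

\bibitem{Mer} Merton, R.C.: Lifetime portfolio selection under uncertainty: the continuous-time case. Rev. Econ. Stat. 51, 247--257 (1969)

\end{thebibliography}

\end{document}
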